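# Sharp Limits of Fast Rate Individual Sample Mutual Information Bounds for Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Manton, Aickelin and Zhu showed that bounds based on the individual sample mutual information $I(W;Z_i)$ attain the rate $O(1/n)$ for scalar Gaussian mean estimation. Their $(\eta,c)$-central condition adapts to both the algorithm and the data distribution. We determine how far this approach extends to a Gaussian with known covariance $\Sigma$ and unrestricted mean, under squared loss. We minimize, over all algorithms, the worst-case value of the resulting bound on the expected excess risk. The minimax risk is $\operatorname{tr}\Sigma/n$, but for large $n$ the best bound has order $H/n$, where $H=(\operatorname{tr}\Sigma^{1/2})^{2/3}(\operatorname{tr}\Sigma^2)^{1/3}$. As $H/\operatorname{tr}\Sigma$ grows, the leading constant tends to $4$ for the central condition bound. It tends to $3$ for the best bound that controls each pair $(W,Z_i)$ through its marginals and its mutual information. In a Hilbert space, these bounds attain the fast rate if and only if $\operatorname{tr}\Sigma^{1/2}<\infty$. Finally, we compute the value of the best such bound exactly, for every $n$, in the worst case over covariances of unit trace. It is $(3+o(1))n^{-2/3}$, and it is achieved by discarding all but about $n^{2/3}$ samples.

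## I. Introduction

A bound on the generalization error turns the training loss of an algorithm into a guarantee on new data. Russo and Zou [2] and Xu and Raginsky [3] obtained such bounds from the mutual information between the output $W$ and the sample $\mathcal S_n=(Z_1,\dots,Z_n)$. Bu et al. [4] refined them using the individual terms $I(W;Z_i)$. For the mean of a scalar Gaussian, their bound has order $n^{-1/2}$, although the true error has order $1/n$.

Wu et al. [1] closed this gap by placing the tail assumption on the excess loss. Let $R$ and $\hat R$ be the expected population and empirical excess risks. Under their $(\eta,c)$-central condition,
$$R\le \frac{\hat R}{c}+\frac1{c\eta n}\sum_{i=1}^n I(W;Z_i).\tag{1}$$
For the scalar Gaussian problem this has the correct order.

There are three natural ways to improve (1). One can choose the best $(\eta,c)$ for the algorithm and distribution at hand. One can replace the underlying inequality by a sharper one, for instance by changing the reference hypothesis, as suggested in [1]. One can also design an algorithm that carries less information. We optimize over all three for Gaussian mean estimation with known covariance $\Sigma$ and squared loss, in the worst case over the mean. Our contributions are the following.

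- For fixed $\Sigma$ and large $n$, the optimized bound has order $H/n$, where $H=(\operatorname{tr}\Sigma^{1/2})^{2/3}(\operatorname{tr}\Sigma^2)^{1/3}$. In dimension $d$ this can exceed the minimax risk by a factor of order $d^{1/3}$. As the gap grows, the gain from replacing (1) by the best single-sample inequality (Definition 1) tends to exactly $4/3$.
- In a Hilbert space, these bounds attain the fast rate if and only if $\operatorname{tr}\Sigma^{1/2}<\infty$. Otherwise the worst-case value of (1) is infinite for every algorithm. The best single-sample inequality, evaluated at the average information, then gives exactly $(2/\sqrt n-1/n)\operatorname{tr}\Sigma$.
- When the terms $I(W;Z_i)$ are kept separate, we find the exact worst-case value over covariances of unit trace. It is $(3+o(1))n^{-2/3}$.

### A. Related Works

The closest work on the Gaussian problem is that of Zhou et al. [5]. They give an exactly tight bound in the scalar case, observe that its direct application to vectors is generally loose, and restore tightness by decomposing the loss. That observation concerns a particular bound and averaging estimators. Our lower bounds cover all algorithms and all single-sample inequalities.

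Haghifam et al. [6] showed limitations of information-theoretic bounds for gradient descent. Livni [7] and Attias et al. [8] proved that every accurate learner has large mutual information or conditional mutual information on certain convex problems. Yueksel [9] proved an analogous result for loss differences. Large information alone does not rule out (1), because $\eta$ may grow with it; Example 1 shows that the two can cancel exactly. Similarly, [9] notes that its bound has the right order, on average over its hard family, once it is normalized by a second moment. Our lower bounds hold even when the normalization is chosen optimally.

Masiha et al. [10] express the sharpest bound at a given information level as a rate-distortion problem. Definition 1 fixes both marginals, which makes it the information constrained transport problem of Bai et al. [11]. Noise with covariance proportional to the square root of a data covariance appears in [12], [13], and $\operatorname{tr}\Sigma^{1/2}$ governs private mean estimation [13], [14]. Subsampling to reduce information appears in [7], [8].

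The first-moment part of Lemma 2 is a Gaussian fingerprinting identity [15], [16]. Its second-moment part uses the classical fact that Jacobian minors are divergences [17], and is related to the second-order Stein formula [18].

## II. Problem Formulation

Let $\mathcal W=\mathcal Z=\mathbb R^d$, where $d=\infty$ is allowed and means $\ell^2$. The samples are i.i.d. from $\mu_\theta=\mathcal N(\theta,\Sigma)$. We work in an eigenbasis, so that $\Sigma=\operatorname{diag}(\lambda_j)$ with $\lambda_j>0$. Put
$$T_p=\sum_j\lambda_j^p,\qquad H=T_{1/2}^{2/3}\,T_2^{1/3}.$$
We always assume $T_1<\infty$. Hölder's inequality gives $T_1\le H$, with equality exactly when all eigenvalues are equal. Since $T_{1/2}^2\le dT_1$ and $T_2\le T_1^2$, we also have $H\le d^{1/3}T_1$.

The loss is $\ell(w,z)=\|w-z\|^2$. The optimal hypothesis is $\theta$, and the excess loss is $r(w,z)=\ell(w,z)-\ell(\theta,z)$. An algorithm $\mathcal A$ is any Markov kernel $P_{W|\mathcal S_n}$. It may depend on $n$ and $\Sigma$, but not on $\theta$.

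Write $\Delta=W-\theta$, and let $\bar Z$ be the sample mean. The expected excess risk, empirical excess risk and generalization error are
$$R=\mathbb E\|\Delta\|^2,\qquad \hat R=\frac1n\sum_i\mathbb E\,r(W,Z_i),\qquad G=R-\hat R=2\,\mathbb E\langle\Delta,\bar Z-\theta\rangle .$$
By Cauchy–Schwarz,
$$n\hat R\ge nR-2\sqrt{T_1\,nR}\ge -T_1.\tag{2}$$
We also write $V=\mathbb E\langle\Delta,\Sigma\Delta\rangle$, $I_i=I(W;Z_i)$ and $\bar I=\frac1n\sum_iI_i$. Logarithms are natural. All these quantities depend on $\mathcal A$ and $\theta$. When $R=\infty$, every bound below is taken to be infinite.

## III. Limits of Individual Mutual Information Bounds

### A. Existing Bounds

For $\eta>0$ and $0<c\le1$, the $(\eta,c)$-central condition of [1] is
$$\log\mathbb E_{P_W\otimes\mu_\theta}\big[e^{-\eta r(W,Z)}\big]\le-c\eta R.\tag{3}$$
Theorem 4 of [1] states that (3) implies (1). The best value it provides is
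$$B_{\rm cen}=\inf\Big\{\frac{\hat R+\bar I/\eta}{c}:\ (\eta,c)\text{ satisfies (3)}\Big\},\qquad \inf\emptyset=\infty .$$
The parameters may depend on $n$, $\Sigma$, $\theta$ and $\mathcal A$.

### B. The Best Single-Sample Inequality

The proofs in [1] and [4] apply a change of measure to one pair $(W,Z_i)$ and then average over $i$. The change of measure is valid for every joint law with the same marginals. This leads to the following definition.

**Definition 1.** For $x\in[0,\infty]$, let
$$\Gamma(x)=\sup_\pi\big\{\mathbb E_{P_W\otimes\mu_\theta}[\ell]-\mathbb E_\pi[\ell]\big\}=\sup_\pi\,2\,\mathbb E_\pi\langle W-\theta,Z-\theta\rangle,$$
where $\pi$ ranges over couplings of $P_W$ and $\mu_\theta$ with mutual information at most $x$. A *single-sample inequality* is an upper bound on $\Gamma$, which may depend arbitrarily on $P_W$ and $\mu_\theta$. Define
$$B_{\rm ind}=\hat R+\frac1n\sum_{i=1}^n\Gamma(I_i),\qquad B_{\rm avg}=\hat R+\Gamma(\bar I).$$

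The cumulant generating function bounds of [4] and the sub-Gaussian excess loss bound [1, Theorem 2] are averages of single-sample inequalities. Hence $B_{\rm ind}$ is at least as good as each of them. Replacing $\ell(w,z)$ by $\ell(w,z)-f(w)-g(z)$, with $f$ and $g$ integrable, leaves $\Gamma$ unchanged. Thus $B_{\rm ind}$ also accounts for every fixed reference hypothesis.

We measure each bound by the best guarantee it gives uniformly over the mean:
$$C_n^{\bullet}(\Sigma)=\inf_{\mathcal A}\ \sup_{\theta\in\mathbb R^d}B_\bullet,\qquad \bullet\in\{\mathrm{ind},\mathrm{avg},\mathrm{cen}\}.$$

**Lemma 1.** *For every algorithm and every $\theta$, we have $R\le B_{\rm ind}\le B_{\rm avg}\le B_{\rm cen}$. Consequently,*
$$T_1/n\le C_n^{\rm ind}\le C_n^{\rm avg}\le C_n^{\rm cen}.$$

Appendix A contains the proof. The value $T_1/n$ is the classical minimax risk, attained by $W=\bar Z$.

### C. Sharp Leading Constants

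**Theorem 1.** *Suppose $\operatorname{tr}\Sigma^{1/2}<\infty$. Then*
$$4H-16\sqrt{HT_1}\ \le\ \inf_{n\ge1} nC_n^{\rm cen}\ \le\ \limsup_{n\to\infty}nC_n^{\rm cen}\ \le\ 4H,$$
$$3H-12\sqrt{HT_1}\ \le\ \liminf_{n\to\infty}nC_n^{\rm ind}\ \le\ \limsup_{n\to\infty}nC_n^{\rm avg}\ \le\ 3H.$$

We prove this in Appendix D. Since $\max\{T_1,3H-12\sqrt{HT_1}\}\ge H/17$, all three quantities have order $H/n$ for large $n$, with universal constants. As $H/T_1\to\infty$, the constants $4$ and $3$ become exact. In that limit, the best single-sample inequality improves on (1) by the factor $4/3$, while the gap to the minimax risk is unbounded.

The upper bounds come from the sample mean with independent Gaussian noise:
$$W_j=\bar Z_j+\mathcal N\Big(0,\frac{s_j-\lambda_j}{n}\Big),\qquad s_j=\max\Big\{\lambda_j,\ \kappa\sqrt{\lambda_jT_2/H}\Big\}.\tag{4}$$
We take $\kappa=1$ for $B_{\rm avg}$ and $\kappa=2$ for $B_{\rm cen}$.

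**Remark 1.** Theorem 1 remains true when $\theta$ is restricted to any fixed ball of positive radius, with $\inf_n$ replaced by $\liminf_n$.

### D. Justification

The lower bound needs a single mean $\theta$ at which two things happen. The output must carry much information, and it must fluctuate in directions of large variance. A fingerprinting identity gives each property on average over $\theta$, but this leaves open that they occur at different means. A second-moment estimate excludes that possibility.

Let $\xi_{ij}=(Z_{ij}-\theta_j)/\sqrt{\lambda_j}$, and define
$$u_{ij}=\mathbb E[\Delta_j\xi_{ij}],\qquad M_{jk}=\sum_{i=1}^n\mathbb E[\Delta_j\xi_{ik}].$$
The $\xi_{ij}$ are independent standard Gaussians, so Bessel's inequality gives
$$\sum_iu_{ij}^2\le\mathbb E\Delta_j^2,\qquad\sum_kM_{jk}^2\le n\,\mathbb E\Delta_j^2.\tag{5}$$

**Lemma 2 (Second-order fingerprinting).** *Let $N\le d$ be finite, and let $\nu$ be the uniform law on the cube $[-t,t]^N\times\{0\}$. Suppose $nR\le\rho$ for all $\theta$ in a neighbourhood of this cube. There is a constant $K$, depending only on $\Sigma,N,\rho$, such that for all $j\le N$ and $F\subseteq\{1,\dots,N\}$,*
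$$\big|\mathbb E_\nu M_{jj}-\sqrt{\lambda_j}\big|\le\frac K{t\sqrt n},$$
$$\mathbb E_\nu\Big(\sum_{j\in F}\big(M_{jj}-\sqrt{\lambda_j}\big)\Big)^2\le\rho-\sum_{j\in F}\lambda_j+\frac K{t\sqrt n}.$$

The next lemma converts these correlations into estimates of $I_i$ and $\Gamma$.

**Lemma 3.** *Suppose $0<R<\infty$. Let $F$ be a finite set of coordinates, and put $u_i(F)=\sum_{j\in F}u_{ij}$.*

*(a) $\Gamma(x)\le\min\{2\sqrt{2Vx},\,2\sqrt{T_1R}\}$.*

*(b) $u_i(F)^2\le2RI_i$, and $\sum_iu_i(F)^2\le|F|\sum_{j\in F}\mathbb E\Delta_j^2$.*

*(c) If real numbers $q_{ij}$ satisfy $q_j^2:=\sum_iq_{ij}^2<1$ for each $j\in F$, then*
$$\Gamma\Big(-\frac12\sum_{j\in F}\log(1-q_j^2)\Big)\ge2\sum_{i=1}^n\sum_{j\in F}q_{ij}\sqrt{\lambda_j}\,u_{ij}.$$

Appendices B and C prove these lemmas. Part (c) explains the loss of tightness. The number $I_i$ does not record which coordinates carry the information. A valid inequality must therefore allow all of it to lie in the coordinates that most affect the loss.

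## IV. Slow and Intermediate Rates

### A. When the Fast Rate Is Attainable

**Theorem 2.** *Each of $C_n^{\rm ind}$, $C_n^{\rm avg}$ and $C_n^{\rm cen}$ is $O(1/n)$ if and only if $\operatorname{tr}\Sigma^{1/2}<\infty$. If $\operatorname{tr}\Sigma^{1/2}=\infty$, then for every $n$,*
$$C_n^{\rm cen}=\infty,\qquad C_n^{\rm avg}=\Big(\frac2{\sqrt n}-\frac1n\Big)T_1 .$$

The proof is in Appendix E. Thus $C_n^{\rm avg}$ has order either $1/n$ or $1/\sqrt n$, and no intermediate rate occurs. In the second case the optimum is attained by the sample mean with the Cauchy–Schwarz estimate in Lemma 3(a), which does not use the information at all.

### B. The Exact Dimension-Free Rate

If an algorithm is symmetric in the samples, then $B_{\rm ind}=B_{\rm avg}$, and Theorem 2 applies to both. An asymmetric algorithm can do better, because an unused sample contributes $\Gamma(0)=0$. Define
$$v_n=\min_{k\in\{1,\dots,n\}}\Big\{\frac1k+\frac{2(\sqrt k-1)}n\Big\}=(3+o(1))\,n^{-2/3}.$$

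**Theorem 3.** *For every $n$,*
$$\sup_{\Sigma:\ \operatorname{tr}\Sigma=1}C_n^{\rm ind}(\Sigma)=v_n,$$
*where the supremum is over all dimensions. Finite dimensions suffice to approach it. For every such $\Sigma$, averaging the first $k$ samples, with $k$ the minimizer above, gives $B_{\rm ind}\le v_n$.*

*Furthermore, for every positive sequence $\varepsilon_n\to0$, there is one covariance $\Sigma$ on $\ell^2$ of unit trace such that $C_n^{\rm ind}(\Sigma)\ge\varepsilon_nn^{-2/3}$ for all sufficiently large $n$.*

Appendix F gives the proof. The hard covariance consists of many blocks with equal trace and rapidly increasing dimensions. A sample that helps to estimate one block carries enough information to pay for an almost perfect coupling on all smaller blocks.

## V. Examples

**Example 1 (Empirical risk minimization).** Let $d<\infty$, $W=\bar Z$ and $A=dT_2/T_1^2\ge1$. Then $n\hat R=-T_1$, and $n\bar I=\frac{nd}2\log\frac n{n-1}$ decreases to $d/2$. By (7) below, condition (3) requires $c\le1-2\eta T_2/T_1$. By (12) with $s_j=\lambda_j$, this value of $c$ is attained in the limit. Hence
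$$\lim_{n\to\infty}nB_{\rm cen}=T_1\inf_{0<c<1}\Big\{\frac{A-1}c+\frac A{1-c}\Big\}=T_1\big(\sqrt A+\sqrt{A-1}\big)^2.$$
For isotropic data $A=1$. The bound of [1] is then asymptotically exact in every dimension, although the information is proportional to $d$.

**Example 2 (One large eigenvalue).** Let $\lambda_1=2/3$, and let the other $d-1$ eigenvalues equal $1/(3(d-1))$. Then $T_1=1$ and $H\sim(4d)^{1/3}/3$. Letting first $n\to\infty$ and then $d\to\infty$ gives the following leading terms.

| Quantity | $n$ times its value |
|---|---|
| True risk of the sample mean | $1$ |
| Central condition bound, sample mean | $16d/9$ |
| Central condition bound, best algorithm | $\frac43(4d)^{1/3}$ |
| Best single-sample inequality, best algorithm | $(4d)^{1/3}$ |

**Example 3 (Brownian noise).** Suppose each sample is an unknown function $\theta\in L^2[0,1]$ plus an independent standard Brownian motion. The eigenvalues are $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$, so $T_1=1/2$ and $T_{1/2}=\infty$. The sample mean has risk $1/(2n)$. By Theorem 2, the worst-case value of (1) is infinite for every algorithm, and $C_n^{\rm avg}=1/\sqrt n-1/(2n)$.

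## VI. Conclusion

For Gaussian mean estimation with fixed covariance, $\operatorname{tr}\Sigma^{1/2}<\infty$ and large $n$, the central condition bound is within a universal constant of the best single-sample inequality, once the algorithm is optimized. Both are governed by $H$, which can be much larger than $\operatorname{tr}\Sigma$. In the worst case over covariances of unit trace, the best rate these inequalities provide is $n^{-2/3}$.

A substantial improvement must therefore use more about each pair $(W,Z_i)$ than its marginals and its mutual information. The coordinate decomposition of [5] does this. Our lower bounds do not cover such decompositions, bounds that use the information at several resolutions, or conditional mutual information.

## Appendix A. Proof of Lemma 1

We use the Donsker–Varadhan inequality: if a coupling $\pi$ has mutual information at most $x$ and $f$ is $\pi$-integrable, then
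$$\mathbb E_\pi f\le x+\log\mathbb E_{P_W\otimes\mu_\theta}e^f.\tag{6}$$

Assume $R<\infty$. The law of $(W,Z_i)$ is feasible for $\Gamma(I_i)$, so $R\le B_{\rm ind}$. The function $\Gamma$ is nonnegative and nondecreasing, and it is finite by Cauchy–Schwarz. It is concave, because mutual information is convex on couplings with fixed marginals. Therefore $B_{\rm ind}\le B_{\rm avg}$.

Suppose (3) holds, and put $\beta=(\hat R+\bar I/\eta)/c$. Taking $f=-\eta r$ in (6) gives $\Gamma(x)\le(1-c)R+x/\eta$. Thus
$$B_{\rm avg}\le c\beta+(1-c)R\le c\beta+(1-c)B_{\rm avg},$$
and $B_{\rm avg}\le\beta$.

Finally, suppose $nR\le\rho$ for all $\theta$. Letting $t\to\infty$ in the second inequality of Lemma 2 gives $\rho\ge\sum_{j\le N}\lambda_j$ for every finite $N\le d$. Hence $\rho\ge T_1$. ∎

## Appendix B. Proof of Lemma 2

For $\theta\in\mathbb R^N\times\{0\}$, the laws of the sample form an exponential family. Since $W_j$ is integrable at every parameter near the cube, $g_j(\theta)=\mathbb E_\theta\Delta_j$ is smooth there, and we may differentiate under the integral. For $j,k\le N$ this gives
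$$J_{jk}:=\sqrt{\lambda_k}\,\partial_kg_j=M_{jk}-\sqrt{\lambda_j}\,\mathbf 1\{j=k\}.$$
We have $|g_j|\le\sqrt{\rho/n}$. By (5), we also have $|\partial_kg_j|\le1+\sqrt{\rho/\lambda_k}$.

Put $\delta=1/(t\sqrt n)$. The constants in $O(\delta)$ below depend only on $\Sigma,N,\rho$. For any smooth $f$, integration along the $k$th coordinate gives $|\mathbb E_\nu\partial_kf|\le\sup|f|/t$, where the supremum is over the cube. In particular $\mathbb E_\nu J_{jj}=O(\delta)$, which is the first assertion.

For the second assertion, we use the identity
$$J_{jj}J_{kk}-J_{jk}J_{kj}=\sqrt{\lambda_j\lambda_k}\,\big[\partial_j(g_j\,\partial_kg_k)-\partial_k(g_j\,\partial_jg_k)\big].$$
The right side has $\nu$-mean $O(\delta)$. Summing over $j,k\in F$ and applying Cauchy–Schwarz,
$$\mathbb E_\nu\Big(\sum_{j\in F}J_{jj}\Big)^2=\mathbb E_\nu\sum_{j,k\in F}J_{jk}J_{kj}+O(\delta)\le\mathbb E_\nu\sum_{j,k\in F}J_{jk}^2+O(\delta).$$
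Now
$$\sum_{j,k\in F}J_{jk}^2=\sum_{j,k\in F}M_{jk}^2-\sum_{j\in F}\lambda_j-2\sum_{j\in F}\sqrt{\lambda_j}\,J_{jj}.$$
The first sum on the right is at most $\rho$ by (5), and the last has mean $O(\delta)$. ∎

## Appendix C. Proof of Lemma 3

Suppose that under $P_W\otimes\mu_\theta$, a variable $Y$ is conditionally $\mathcal N(0,v(W))$ given $W$. Apply (6) to $f=sY-s^2v(W)/2$ and optimize over $s\in\mathbb R$. This yields
$$(\mathbb E_\pi Y)^2\le2x\,\mathbb Ev(W).$$

The choice $Y=\langle\Delta,Z-\theta\rangle$ gives the first bound in (a). The second is Cauchy–Schwarz. The choice $Y=\sum_{j\in F}\Delta_j(Z_j-\theta_j)/\sqrt{\lambda_j}$, where $Z_j$ here denotes the $j$th coordinate of $Z$, gives the first bound in (b). The second follows from Cauchy–Schwarz and (5).

For (c), set $q_{ij}=0$ for $j\notin F$. Let $\gamma_j$ be independent standard Gaussians, independent of $(W,\mathcal S_n)$, and define
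$$Z'_j=\theta_j+\sqrt{\lambda_j}\Big(\sum_iq_{ij}\xi_{ij}+\sqrt{1-q_j^2}\,\gamma_j\Big).$$
Then $Z'\sim\mu_\theta$, and $W-\mathcal S_n-Z'$ is a Markov chain. Hence
$$I(W;Z')\le I(\mathcal S_n;Z')=-\frac12\sum_{j\in F}\log(1-q_j^2).$$
The value $2\,\mathbb E\langle\Delta,Z'-\theta\rangle$ of this coupling is the right side of (c). ∎

## Appendix D. Proof of Theorem 1

Under the product law and given $W$, the excess loss is Gaussian with mean $\|\Delta\|^2$ and variance $4\langle\Delta,\Sigma\Delta\rangle$. Therefore
$$\mathbb E_{P_W\otimes\mu_\theta}e^{-\eta r}=\mathbb E\exp\big(-\eta\|\Delta\|^2+2\eta^2\langle\Delta,\Sigma\Delta\rangle\big).$$
By Jensen's inequality, (3) implies
$$(1-c)R\ge2\eta V.\tag{7}$$

### Lower bounds

Fix a finite $N\le d$, and put
$$a=\sum_{j\le N}\sqrt{\lambda_j},\qquad b=\sum_{j\le N}\lambda_j^2,\qquad h=(a^2b)^{1/3},\qquad\epsilon=2\sqrt{T_1/h}.$$
Without assuming $H<\infty$, we show that for all $n$,
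$$nC_n^{\rm cen}\ge4h(1-2\epsilon),\qquad nC_n^{\rm ind}\ge3h(1-2\epsilon)-2N\sqrt{b/n}.\tag{8}$$
Since $h\to H$ as $N\to d$, this gives the lower bounds of the theorem. For the second bound, we let $n\to\infty$ first.

We may assume $\epsilon<1/2$. By Lemma 1, we may also assume that the algorithm satisfies $nR\le4h$ for every $\theta$.

*Step 1: Choice of the mean.* Let
$$U=\sum_{j\le N}M_{jj},\qquad X=\sum_{j\le N}\lambda_j^{3/2}M_{jj}.$$
We claim that some $\theta$ satisfies both
$$U\ge(1-\epsilon)a\qquad\text{and}\qquad X\ge(1-\epsilon)b.\tag{9}$$

By (5), $|X|\le2\sqrt{hT_1b}$ everywhere. Apply Lemma 2 with $\rho=4h$, and let $\mathcal G=\{\theta:U\ge(1-\epsilon)a\}$. As $t\sqrt n\to\infty$, the lemma and Chebyshev's inequality give
$$\mathbb E_\nu X=b+o(1),\qquad\nu(\mathcal G^c)\le\frac{4h-\lambda_1+o(1)}{\epsilon^2a^2}.$$
Using $h^3=a^2b$ and $b\le T_1^2$, we find
$$\frac{4h}{\epsilon^2a^2}\cdot2\sqrt{hT_1b}=2b\sqrt{\frac b{T_1h}}\le\epsilon b.$$
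Since $\lambda_1>0$, it follows that $\mathbb E_\nu[X\mathbf 1_{\mathcal G}]>(1-\epsilon)b$ once $t\sqrt n$ exceeds a threshold depending only on $\Sigma$ and $N$. This proves (9).

Fix such a $\theta$. Put $p=nR\in(0,4h]$ and $u_i=\sum_{j\le N}u_{ij}$, so that $\sum_iu_i=U$. Lemma 3(b), (5) and Cauchy–Schwarz give
$$n\bar I\ge\frac{\sum_iu_i^2}{2R}\ge\frac{U^2}{2p},\qquad nV\ge\sum_{j\le N}\lambda_jM_{jj}^2\ge\frac{X^2}b.\tag{10}$$

*Step 2: The central condition bound.* Let $(\eta,c)$ satisfy (3) at this $\theta$, and put $\beta=n(\hat R+\bar I/\eta)/c$. Then $\beta\ge p$ by Lemma 1, and we may assume $\beta\le4h$. By (7),
$$\beta=n\hat R+\frac{n\bar I}\eta+(1-c)\beta\ \ge\ n\hat R+\frac{n\bar I}\eta+\frac{2\eta\beta V}R\ \ge\ n\hat R+2\sqrt{\frac{2n\bar I\,\beta V}R}.$$
Substituting (2), (9) and (10), and using $p\le\beta$,
$$\beta+2\sqrt{T_1\beta}\ \ge\ p+\frac{2(1-\epsilon)^2h^{3/2}\sqrt\beta}p\ \ge\ (1-\epsilon)(4h)^{3/4}\beta^{1/4}.$$
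Divide by $\beta^{1/4}$, and note that $2\sqrt{T_1}\,\beta^{1/4}\le\frac\epsilon2(4h)^{3/4}$. We obtain
$$\beta\ge4h(1-3\epsilon/2)^{4/3}\ge4h(1-2\epsilon).$$

*Step 3: The best single-sample inequality.* For $0\le q<1$, apply Lemma 3(c) with $q_{ij}=q\lambda_j/\sqrt{nb}$ for $j\le N$. Here $\sum_jq_j^2=q^2$, so $\prod_j(1-q_j^2)\ge1-q^2$. Hence
$$\Gamma\Big(-\frac12\log(1-q^2)\Big)\ge\frac{2qX}{\sqrt{nb}}\ge2q(1-\epsilon)\sqrt{b/n}.\tag{11}$$

Put $y_i=|u_i|/\sqrt R$. Lemma 3(b) gives $I_i\ge y_i^2/2$ and $\sum_iy_i^2\le N$. By (9), $\sum_iy_i\ge(1-\epsilon)a\sqrt{n/p}$.

In (11), take $q=y_i/\sqrt{1+y_i^2}$. The argument of $\Gamma$ is then $\frac12\log(1+y_i^2)\le I_i$, and $q\ge y_i/(1+y_i)\ge y_i-y_i^2$. Summing over $i$,
$$\sum_i\Gamma(I_i)\ge\frac{2(1-\epsilon)^2h^{3/2}}{\sqrt p}-2N\sqrt{b/n}.$$
By (2), $n\hat R\ge p-2\epsilon h$. The arithmetic–geometric mean inequality gives
$$p+\frac{2(1-\epsilon)^2h^{3/2}}{\sqrt p}\ge3(1-\epsilon)^{4/3}h\ge(3-4\epsilon)h.$$
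Combining these estimates completes the proof of (8).

For Remark 1, translate the ball to the origin and fix $t$ so that the cube lies in its interior. Step 1 then applies for all large $n$, and the other steps are unchanged.

### Upper bounds

Consider algorithm (4). Put $\alpha=H/T_2$, so that $T_{1/2}/\sqrt\alpha=H$, and define the finite sums
$$A_1=\sum_js_j,\qquad A_2=\sum_j\lambda_js_j,\qquad A_3=\sum_j\lambda_j/s_j.$$
The $\Delta_j$ are independent with laws $\mathcal N(0,s_j/n)$. The squared correlation of $W_j$ and $Z_{ij}$ is $\lambda_j/(ns_j)\le1/n$. Thus, for all $\theta$ and $n\ge2$,
$$nR=A_1,\qquad n\hat R=A_1-2T_1,\qquad nV=A_2,$$
$$I_i=-\frac12\sum_j\log\Big(1-\frac{\lambda_j}{ns_j}\Big)\le\frac{A_3}{2(n-1)}.$$

Write $x=\alpha\lambda_j$ and $\tau=\alpha s_j=\max\{x,\kappa\sqrt x\}$. For $\kappa\in\{1,2\}$ we have
$$\tau+x\tau+\kappa x/\tau\le x^2+(\kappa+1)\sqrt x+x.$$
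If $\tau=\kappa\sqrt x$, this reduces to $\kappa x^{3/2}\le x^2+x$. If $\tau=x$, it follows from $\kappa\le\sqrt x$. Summing over $j$ and dividing by $\alpha$ gives
$$A_1+\alpha A_2+\kappa A_3/\alpha\le(\kappa+2)H+T_1.$$

For $\kappa=1$, Lemma 3(a) now yields
$$\limsup_nnB_{\rm avg}\le A_1-2T_1+2\sqrt{A_2A_3}\le A_1-2T_1+\alpha A_2+A_3/\alpha\le3H.$$

For $\kappa=2$, take $\eta=\alpha/4$. For large $n$,
$$\log\mathbb E_{P_W\otimes\mu_\theta}e^{-\eta r}=-\frac12\sum_j\log\Big(1+\frac{2\eta(1-2\eta\lambda_j)s_j}n\Big)=-\frac\eta n(A_1-2\eta A_2)+O(n^{-2}).\tag{12}$$
So (3) holds with equality for numbers $c_n\to c_*=1-\alpha A_2/(2A_1)<1$. Since $A_1\ge2H$ and $A_1\ge T_1$,
$$4Hc_*\ge4H-\alpha A_2\ge A_1-T_1+2A_3/\alpha>0.$$
Thus $c_n\in(0,1)$ for large $n$, and
$$\limsup_nnB_{\rm cen}\le\frac{A_1-2T_1+2A_3/\alpha}{c_*}\le4H.\qquad∎$$

## Appendix E. Proof of Theorem 2

If $T_{1/2}<\infty$, Theorem 1 gives the fast rate for all three bounds. Suppose $T_{1/2}=\infty$. Then $h\to\infty$ as $N\to\infty$ in (8). Hence $C_n^{\rm cen}=\infty$ for each $n$, and $nC_n^{\rm ind}\to\infty$.

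It remains to compute $C_n^{\rm avg}$. The sample mean has $\hat R=-T_1/n$, and Lemma 3(a) gives $\Gamma\le2T_1/\sqrt n$. This proves the upper bound.

For the lower bound, take any algorithm with $\rho:=n\sup_\theta B_{\rm avg}<\infty$. Then $nR\le\rho$ everywhere. Fix an integer $k$ and $q\in(0,1)$, and put
$$Y=\sum_{j\le k}\sqrt{\lambda_j}\,M_{jj},\qquad\Lambda=\sum_{j\le k}\lambda_j.$$
By (5), $|Y|\le\sqrt{\rho T_1}$. For $N\ge k$, define $a$ and $U$ as in Appendix D. By Lemma 2, $\mathbb E_\nu Y\to\Lambda$ as $t\to\infty$, and $\nu(U<a/2)\le4\rho/a^2$ for large $t$.

Since $a\to\infty$ with $N$, for every sufficiently large $N$ there is a $\theta$ with $U\ge a/2$ and $Y\ge q\Lambda$. At this $\theta$, the first estimate in (10) gives $\bar I\ge a^2/(8n\rho)$. For large $N$ this exceeds $-\frac k2\log(1-q^2)$.

Lemma 3(c), with $q_{ij}=q/\sqrt n$ for $j\le k$, and (2) now give
$$B_{\rm avg}\ge\frac{2q^2\Lambda}{\sqrt n}-\frac{T_1}n.$$
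Let $q\to1$ and $k\to\infty$. ∎

## Appendix F. Proof of Theorem 3

### Upper bound

Let $T_1=1$ and $W=\frac1k\sum_{i\le k}Z_i$. Then $R=1/k$ and $G=2/n$. By Lemma 3(a), $\Gamma(I_i)\le2/\sqrt k$ for $i\le k$, and $\Gamma(I_i)=0$ for $i>k$. Hence
$$B_{\rm ind}\le\frac1k-\frac2n+\frac{2\sqrt k}n.$$

### Lower bound

For integers $L,D\ge2$, let $\Sigma_{L,D}$ have coordinate blocks $F_1,\dots,F_L$. Block $F_l$ has $D^l$ coordinates, each with eigenvalue $1/(LD^l)$. The trace is one. We show that, for fixed $n$ and $L$,
$$\liminf_{D\to\infty}C_n^{\rm ind}(\Sigma_{L,D})\ge v_n-2/L.\tag{13}$$
Letting $L\to\infty$ then proves the stated equality.

Suppose (13) fails. Then there is $v<v_n-2/L$ such that, for infinitely many $D$, some algorithm has $\sup_\theta B_{\rm ind}\le v$. Since $v_n\le1$, these algorithms have $R\le1$ everywhere. Define vectors $a_l\in\mathbb R^n$ by
$$a_{il}=\sqrt{L/D^l}\;u_i(F_l).$$
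Since $\sum_{j\in F_l}\sqrt{\lambda_j}=\sqrt{D^l/L}$, Lemma 2 with $\rho=n$ and large $t$ gives
$$\mathbb E_\nu\sum_{l=1}^L\Big(\sum_ia_{il}-1\Big)^2\le\frac{L^2n}D.$$
For each $D$, choose a mean at which the sum is at most $L^2n/D$. For large $D$ we have $R>0$ there. At that mean, Lemma 3(b) and the formula for $G$ give
$$R\ge\frac1L\sum_l\|a_l\|^2,\qquad I_i\ge\frac{D^la_{il}^2}{2L},\qquad G=\frac2{nL}\sum_{i,l}a_{il}.\tag{14}$$
The vectors $a_l$ are therefore bounded. Pass to a subsequence along which $a_l\to\omega_l$ for every $l$. Then $\sum_i\omega_{il}=1$, and $G\to2/n$.

Fix $i$ and $l$ with $\omega_{il}\ne0$, and fix $q\in(0,1)$. Apply Lemma 3(c) on the blocks $F_m$ with $m<l$, using
$$q_{i'j}=q\,\omega_{i'm}/\|\omega_m\|\qquad(j\in F_m,\ 1\le i'\le n).$$
The argument of $\Gamma$ in that lemma is $O(D^{l-1})$. By (14), $I_i$ is at least a positive constant times $D^l$. Hence, for large $D$,
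$$\Gamma(I_i)\ge\frac{2q}L\sum_{m<l}\frac{\langle\omega_m,a_m\rangle}{\|\omega_m\|}.$$
Letting $D\to\infty$ and then $q\to1$, we obtain
$$\liminf_D\Gamma(I_i)\ge\frac2L\sum_{m<l}\|\omega_m\|.\tag{15}$$

Let $k_m$ be the number of indices $i$ such that $\omega_{il}\ne0$ for some $l\ge m$. Then
$$n\ge k_1\ge\dots\ge k_L\ge1,\qquad k_{L+1}=0.$$
The vector $\omega_m$ sums to one and has at most $k_m$ nonzero entries, so $\|\omega_m\|^2\ge1/k_m$.

For each $i$, use (15) with the largest $l$ such that $\omega_{il}\ne0$. If there is no such $l$, use $\Gamma\ge0$. Together with (14) and $\hat R=R-G$, this yields
$$\begin{aligned}
v&\ge\frac1L\sum_{m=1}^L\Big(\frac1{k_m}+\frac{2k_{m+1}}{n\sqrt{k_m}}\Big)-\frac2n\\
&=\frac1L\sum_{m=1}^L\Big(\frac1{k_m}+\frac{2(\sqrt{k_m}-1)}n\Big)-\frac2{nL}\sum_{m=1}^L\frac{k_m-k_{m+1}}{\sqrt{k_m}}\\
&\ge v_n-\frac2L.
\end{aligned}$$
The last step uses $\sum_m(k_m-k_{m+1})=k_1\le n$. This contradicts the choice of $v$ and proves (13).

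### One covariance for all large $n$

Rescaling gives $C_n^{\rm ind}(s\Sigma)=s\,C_n^{\rm ind}(\Sigma)$ for $s>0$. We also have
$$C_n^{\rm ind}(\Sigma'\oplus\Sigma'')\ge C_n^{\rm ind}(\Sigma')-\operatorname{tr}\Sigma''/n.\tag{16}$$

To prove (16), take an algorithm for the direct sum, with output $(W',W'')$. Build an algorithm for $\Sigma'$ by simulating the second block with mean zero and returning $W'$. We compare the two algorithms at the means $(\theta',0)$ and $\theta'$.

By data processing, the new information terms are no larger. Any coupling of $(W',Z')$ extends to the direct sum: draw $W''$ from its conditional law given $W'$, and draw $Z''$ independently. This preserves both the information and the value of the coupling, so the new $\Gamma$ is no larger either. Finally, the second block contributes at least $-\operatorname{tr}\Sigma''/n$ to $\hat R$, by (2). This proves (16).

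Choose $N_1<N_2<\cdots$ such that $\varepsilon_n\le2^{-m-1}$ and $n^{1/3}\ge2^{m+2}$ whenever $n>N_m$. We have $v_n\ge3n^{-2/3}-2/n$. By (13), taking $L$ and then $D$ large gives a finite-dimensional $\Sigma_m$ of unit trace with
$$C_n^{\rm ind}(\Sigma_m)\ge2n^{-2/3}-2/n\qquad\text{for all }n\le N_m.$$
Put $\Sigma=\bigoplus_{m\ge1}2^{-m}\Sigma_m$, which has unit trace. For $m\ge2$ and $N_{m-1}<n\le N_m$, (16) gives
$$C_n^{\rm ind}(\Sigma)\ge2^{1-m}n^{-2/3}-\frac2n\ge2^{-m}n^{-2/3}\ge\varepsilon_nn^{-2/3}.\qquad∎$$

## References

[1] X. Wu, J. H. Manton, U. Aickelin, and J. Zhu, "Fast rate information-theoretic bounds on generalization errors," arXiv:2303.14658.

[2] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *AISTATS*, 2016.

[3] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *NeurIPS*, 2017.

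[4] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[5] R. Zhou, C. Tian, and T. Liu, "Exactly tight information-theoretic generalization error bound for the quadratic Gaussian problem," *IEEE J. Sel. Areas Inf. Theory*, 2024.

[6] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy, and G. K. Dziugaite, "Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization," arXiv:2212.13556.

[7] R. Livni, "Information theoretic lower bounds for information theoretic upper bounds," arXiv:2302.04925.

[8] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy, "Information complexity of stochastic convex optimization: Applications to generalization and memorization," arXiv:2402.09327.

[9] H. Yueksel, "An accuracy–information tradeoff for loss-difference conditional mutual information," arXiv:2610.09206.

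[10] S. Masiha, A. Gohari, and M. H. Yassaee, "f-divergences and their applications in lossy compression and bounding generalization error," arXiv:2206.11042.

[11] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," *IEEE Trans. Inf. Theory*, 2023.

[12] B. Wang, H. Zhang, J. Zhang, Q. Meng, W. Chen, and T.-Y. Liu, "Optimizing information-theoretical generalization bounds via anisotropic noise in SGLD," arXiv:2110.13750.

[13] M. Aumüller, C. J. Lebeda, B. Nelson, and R. Pagh, "PLAN: Variance-aware private mean estimation," *Proc. Privacy Enhancing Technologies*, 2024.

[14] Y. Dagan, M. I. Jordan, X. Yang, L. Zakynthinou, and N. Zhivotovskiy, "Dimension-free private mean estimation for anisotropic distributions," arXiv:2411.00775.

[15] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *STOC*, 2014.

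[16] G. Kamath, J. Li, V. Singhal, and J. Ullman, "Privately learning high-dimensional distributions," in *COLT*, 2019.

[17] J. M. Ball, "Convexity conditions and existence theorems in nonlinear elasticity," *Arch. Rational Mech. Anal.*, 1977.

[18] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, 2021.
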